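# A Short Proof of Predictor-Feedback Stabilization of Linear Switched Systems with State-Dependent Switching and Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri proved that exact predictor feedback exponentially stabilizes a linear system with state-dependent switching and any constant input delay. They assume that the delay-free dynamics are well posed and non-Zeno, and that the nominal loop has quadratic Lyapunov functions which agree on the switching surfaces. We give a short, self-contained proof of their theorem by the known method of estimates on solutions. It uses no backstepping transformation, norm equivalence, or Lyapunov–Krasovskii functional. It needs the non-Zeno hypothesis only for the nominal loop, and it at least doubles the guaranteed decay rate.

## I. Introduction

A plant may change mode according to its own state while its commands arrive late. Throttle and brake control of vehicles, threshold-based epidemic policies, and scheduled communication networks are the examples discussed by Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri [1]. For linear modes, they construct an exact predictor and prove exponential stability of the closed loop, with the actuator state measured in $L^2$ [1, Theorem 3.1]. Their hypotheses are well-posedness, absence of Zeno behavior, and existence of quadratic Lyapunov functions for the nominal loop that agree on the switching surfaces. Their proof, the only one known to us, introduces a backstepping transformation, inverts it, bounds both maps, and analyzes a family of Lyapunov functionals for the target system.

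For systems without switching, it is classical that an exact predictor makes the plant follow the delay-free closed loop after one delay interval; see [2], [3] for linear systems and [4] for nonlinear ones. The argument closest to ours is that of Bekiaris-Liberis and Krstic [5, Section IV]. They bound the state until the feedback arrives, apply nominal stability afterwards, and recover the input from the future state. Their Theorem 2 does not imply the result of [1], since it assumes a locally Lipschitz plant, a $C^1$ feedback, and continuous, compatible initial inputs, and it gives an asymptotic estimate in the supremum norm. For delay-free switched systems, the use of Lyapunov functions that agree on the switching surfaces is standard [6], [7].

In this paper we prove the theorem of [1] by combining the plan of [5] with the delay-free argument of [6], [7]. Neither idea is new. Our observation is that the plan needs only well-posedness and linear growth to pass from nominal exponential decay to the $L^2$ estimate of [1]. Discontinuities of the plant and of the feedback are therefore no obstacle. The plan itself also shortens: Gronwall's inequality replaces the forward-completeness lemma used in [5], and one pointwise bound on the input replaces the separate estimates for early and late time windows. No result of [1]–[7] is invoked in the proof.

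Section II recalls the system, the hypotheses, and the controller. Section III contains the theorem and its proof. Section IV gives an example, and Section V concludes.

## II. Problem Formulation and Control Design

### A. The Switched Plant and the Assumptions

The plant of [1] is

$$
\dot X(t)=A_{\sigma(X(t))}X(t)+B_{\sigma(X(t))}U(t-D),\qquad t\ge0, \tag{1}
$$

with $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R$, and $D>0$. The sets $\Omega_1,\dots,\Omega_p$ partition $\mathbb R^n$, and $\sigma=i$ on $\Omega_i$. The switching surface between modes $i$ and $j$ is denoted by $\Omega_{ij}=\Omega_{ji}$. Thus, as in [1], the state lies in $\Omega_{ij}$ whenever the active mode changes from $i$ to $j$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm.

The hypotheses concern the nominal loop and the delay-free open loop,

$$
\dot X=\big(A_{\sigma(X)}+B_{\sigma(X)}K_{\sigma(X)}\big)X, \tag{2}
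$$

$$
\dot X=A_{\sigma(X)}X+B_{\sigma(X)}d(t), \tag{3}
$$

where the row vectors $K_1,\dots,K_p$ are the feedback gains.

**Assumption 2.1.** From every initial state, and for every $d\in L^2_{\rm loc}[0,\infty)$, each of (2) and (3) has exactly one Carathéodory solution on $[0,\infty)$. Along solutions of (2), the mode is piecewise constant, with finitely many changes on each bounded interval.

In [1] the second condition is imposed on (3) as well, which we do not need. Uniqueness also holds on compact intervals, because a solution on $[0,T]$ can be continued to $[0,\infty)$ from its endpoint.

**Assumption 2.2.** There are symmetric matrices $P_i$, symmetric positive definite matrices $Q_i$, and constants $\alpha_i,\beta_i>0$ such that, for all modes $i,j$,

$$
\alpha_i|x|^2\le x^\top P_ix\le\beta_i|x|^2,\qquad x\in\Omega_i, \tag{4}
$$

$$
2x^\top P_i(A_i+B_iK_i)x\le-x^\top Q_ix,\qquad x\in\Omega_i, \tag{5}
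$$

$$
x^\top P_ix=x^\top P_jx,\qquad x\in\Omega_{ij}. \tag{6}
$$

This is Assumption 2.2 of [1].

### B. The Predictor-Feedback Law

At each time $t\ge0$, the controller of [1] solves

$$
P(\theta)=X(t)+\int_{t-D}^{\theta}\big[A_{\sigma(P(s))}P(s)+B_{\sigma(P(s))}U(s)\big]\,ds,\qquad t-D\le\theta\le t, \tag{7}
$$

and applies

$$
U(t)=K_{\sigma(P(t))}P(t). \tag{8}
$$

A closed-loop solution with initial data $(X_0,U_0)$ consists of a locally absolutely continuous $X$ on $[0,\infty)$ and an input $U\in L^2_{\rm loc}[-D,\infty)$. They must satisfy $X(0)=X_0$, $U=U_0$ on $[-D,0)$, equation (1) almost everywhere, and (8) for $t\ge0$.

## III. Stability Analysis

Set

$$
M=\max_i\max\{|A_i|,|B_i|,|K_i|\},\qquad
\gamma=\sqrt{\frac{\max_i\beta_i}{\min_i\alpha_i}},\qquad
\xi=\min_i\frac{\lambda_{\min}(Q_i)}{2\beta_i}.
$$

Then $\xi>0$, and $\gamma\ge1$ by (4). The following statement contains [1, Theorem 3.1].

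**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $D>0$. For every $X_0\in\mathbb R^n$ and $U_0\in L^2[-D,0]$, the closed loop (1), (7), (8) has a unique solution. For all $t\ge0$, it satisfies

$$
|X(t)|+\|U\|_{L^2[t-D,t]}\le\rho\,\big(|X_0|+\|U_0\|_{L^2[-D,0]}\big)\,e^{-\xi t}, \tag{9}
$$

where $\rho=e^{\xi D}\big(1+\gamma e^{MD}(1+M\sqrt D)^2\big)$.

We first prove two lemmas.

**Lemma 3.2 (delay compensation).** Under Assumption 2.1, the closed loop has a unique solution for each $(X_0,U_0)$. Its state solves (2) on $[D,\infty)$, and

$$
U(t)=K_{\sigma(X(t+D))}X(t+D),\qquad t\ge0. \tag{10}
$$

*Proof.* Let $X$ solve (1) with any $U\in L^2_{\rm loc}[-D,\infty)$, and fix $t\ge0$. In the variable $\tau=\theta-t+D\in[0,D]$, equation (7) is the integral form of (3) with initial state $X(t)$ and input $d(\tau)=U(t-D+\tau)$. The function $\tau\mapsto X(t+\tau)$ solves this problem, so uniqueness gives $P(t)=X(t+D)$. Hence the system (1), (7), (8) is equivalent to (1), (10).

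Under (10), equation (1) is (3) with $d=U_0(\cdot-D)$ on $[0,D)$, and it is (2) on $[D,\infty)$. Solving these two equations in succession yields exactly one $X$. Then (10) determines $U$ on $[0,\infty)$, where it is piecewise continuous and locally bounded, hence locally square integrable. ∎

**Lemma 3.3 (nominal decay).** Under Assumptions 2.1 and 2.2, every solution of (2) satisfies $|X(t)|\le\gamma e^{-\xi t}|X(0)|$ for $t\ge0$.

*Proof.* Let $v(t)=X(t)^\top P_{\sigma(X(t))}X(t)$. On an open interval where mode $i$ is active, (5) and (4) give

$$
\dot v\le-\lambda_{\min}(Q_i)|X|^2\le-2\xi v .
$$

Each bounded interval contains finitely many switching times, and $v$ is continuous at them by (6). Therefore $e^{2\xi t}v(t)$ is nonincreasing, and (4) gives the claim. ∎

*Proof of Theorem 3.1.* Existence and uniqueness follow from Lemma 3.2. Put $N=|X_0|+\|U_0\|_{L^2[-D,0]}$. For $0\le t\le D$, equation (1) and the Cauchy–Schwarz inequality give

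$$
|X(t)|\le(1+M\sqrt D)N+M\int_0^t|X(s)|\,ds .
$$

By Gronwall's inequality, $|X(t)|\le e^{MD}(1+M\sqrt D)N$ on $[0,D]$. From time $D$ on, $X$ solves (2), so Lemma 3.3 applies with initial state $X(D)$. With $C=\gamma e^{MD}(1+M\sqrt D)$, we obtain

$$
|X(t)|\le CNe^{-\xi(t-D)},\qquad t\ge0, \tag{11}
$$

where for $t\le D$ we used $\gamma e^{-\xi(t-D)}\ge1$.

Extend $U_0$ by zero to $\theta\ge0$. Then

$$
|U(\theta)|\le e^{-\xi\theta}\big(|U_0(\theta)|+MCN\big),\qquad\theta\ge-D .
$$

Indeed, this is immediate for $\theta<0$, and it follows from (10) and (11) for $\theta\ge0$. Taking the $L^2$ norm over $[t-D,t]$, where $e^{-\xi\theta}\le e^{-\xi(t-D)}$, gives

$$
\|U\|_{L^2[t-D,t]}\le(1+MC\sqrt D)\,Ne^{-\xi(t-D)},\qquad t\ge0. \tag{12}
$$

The sum of (11) and (12) is (9). ∎

**Remark 3.4.** In our notation, the rate obtained in [1] is $\min\{\xi/2,\,1/2\}$. The factor $1/2$ there comes from absorbing a cross term by Young's inequality, and the cap comes from the weight chosen in the functional. Neither step occurs above, because the Lyapunov functions are evaluated only along the nominal loop. For the same reason, we never need to count the switching times in $[0,D]$.

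## IV. Analytical Example

Take $n=1$, $\Omega_1=[0,\infty)$, $\Omega_2=(-\infty,0)$, and $\Omega_{12}=\{0\}$. Let $A_1=1$, $A_2=-1$, $B_i=1$, and $K_i=-A_i-\lambda$, where $\lambda>0$. The plant and the nominal loop are

$$
\dot X(t)=|X(t)|+U(t-D),\qquad\qquad\dot X=-\lambda X .
$$

Both right-hand sides are globally Lipschitz in the state, and nominal solutions never change mode. Thus Assumption 2.1 holds. Assumption 2.2 holds with $P_i=\alpha_i=\beta_i=1$ and $Q_i=2\lambda$, so $\xi=\lambda$.

For $X_0=1$ and $U_0=0$, Lemma 3.2 gives $X(t)=e^{D}e^{-\lambda(t-D)}$ for $t\ge D$. The rate in Theorem 3.1 therefore cannot be increased in general.

The example also shows that Assumption 2.1 is strictly weaker than its counterpart in [1]. The $C^1$ function $Y(t)=t^3\sin(1/t)$, with $Y(0)=0$, solves (3) for the continuous input $d=\dot Y-|Y|$, and it changes mode infinitely often in $(0,1)$.

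## V. Conclusions

Under Assumptions 2.1 and 2.2, the stability theorem of [1] follows from the identity $P(t)=X(t+D)$, a Gronwall bound on the first delay interval, and the decay of the nominal loop. The argument depends on the prediction being exact. It does not produce the Lyapunov functionals of [1], which may remain useful for studying model errors and approximate predictors.
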